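# On the Complexity of High-Order Linear Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Ying derived the Sobolev regularization effect of stochastic gradient descent (SGD) from $k$-th order linear stability, a spectral condition on tensors of order $k$. We ask whether this condition can be checked. First, we determine the critical learning rate, at every order and batch size, up to a factor $O(k)$. The formula uses only entrywise powers of $n\times n$ matrices built from the neural tangent kernel. Then, we show that at inverse-polynomial precision the answer depends on the parity of $k$. For odd $k$ and batch size one, detecting instability is QMA-complete, so it is as hard as estimating the ground energy of an arbitrary local quantum Hamiltonian. For even $k$, it is StoqMA-hard but lies in the classical class AM. The hardness results hold for over-parameterized models with scalar output, at minima that are stable at every lower order. They follow from the fact that the moment dynamics of SGD can simulate a Schrödinger operator on a sphere.

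## 1 Introduction

An over-parameterized neural network has many global minima, and linear stability is a common way to explain which of them SGD selects. Wu, Ma and E [1] studied the second moment of the linearized iteration. Ma and Ying [2] introduced stability of every order $k$ and characterized it by an operator on symmetric $k$-tensors. They showed that it controls the $W^{1,2k}$ seminorm of the model on the training data. Their generalization bound contains a factor $n^{1/k}$, so it is the high orders that make the bound strong.

The order $k=2$ is well understood. Its exact threshold is a generalized eigenvalue [3, 4], and it has been related to the trace of the Hessian [5], to the coherence of the sample Hessians [6] and to the tangent kernel [7]. Almost sure stability is governed by a Lyapunov exponent [8]. For $k>2$, stability has served as a hypothesis from which necessary conditions are derived [2, 9]. Testing the hypothesis directly means diagonalizing an operator whose dimension is exponential in $k$. We know of no two-sided estimate of its threshold that is uniform in the model size, and of no result on its complexity. The closest result is in control theory, where Jungers and Protasov [10] showed that the $p$-radius of general matrices is NP-hard to approximate when $p$ is part of the input. The matrices of SGD are much more special. With batch size one, they are symmetric rank-one perturbations of the identity.

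This paper studies two questions: (1) *What does $k$-th order stability require of the tangent kernel?* (2) *How hard is it to decide whether it holds?* Informally, the answers are as follows.

***(Main result)*** *Let $K$ be the tangent kernel matrix of $n$ training data at an interpolation solution, and let $\kappa_j=\|\int_0^\infty (Ke^{-sK})^{\circ j}ds\|$, where $\circ j$ is the entrywise power. For even $k$ and batch size $B$, the largest $k$-th order stable learning rate equals*

$$\min\Big\{\frac{n}{\|K\|},\ \frac{B}{\kappa_2},\ \frac{B}{\kappa_k^{1/(k-1)}}\Big\}$$

*up to a factor $O(k)$, and a similar formula holds for odd $k$. At inverse-polynomial precision and $B=1$, detecting instability is QMA-complete for odd $k$. For even $k$ it is StoqMA-hard and belongs to AM.*

The hardness results come from reading a symmetric $k$-tensor as a homogeneous polynomial, and hence as a function on the unit sphere. A suitable family of small gradients makes the moment operator act as the spherical Laplacian plus a potential. A gradient of squared length $2/\eta$ acts as a reflection. Qubits are stored in the wells of the potential, and the reflections move between the wells. An even order sees even functions, and all hopping amplitudes are then positive. An odd order sees odd functions, so a path from $x$ to $-x$ picks up a minus sign. This sign is enough to simulate a QMA-complete spin model.

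Several ideas come from Hamiltonian complexity. Jordan, Gosset and Love [11] obtained signs by restricting a sign-free Hamiltonian to a symmetry sector. Zheng, Leng, Liu and Wu [12] encoded the transverse-field Ising model in the wells of a Schrödinger operator. Bosonic Hamiltonians with freely chosen interactions are known to be QMA-hard [13]. The difficulty here is that every term must be a tensor power of an SGD step with a positive weight, and that the threshold is fixed at $1$. Moreover, at an over-parameterized minimum an odd order can be stable only if the even order below it is.

The contributions are:

1. A formula for the critical learning rate at every order and batch size, accurate to a factor $O(k)$ and computable in polynomial time. It gives a linear scaling rule at every even order, and it removes the parameter count from the Sobolev bound of [2] at those orders.
2. Quantum certificates of instability at all orders, and a classical Arthur–Merlin protocol at even orders.
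3. A simulation of Schrödinger operators by the moment dynamics of SGD. It gives QMA-hardness at odd orders and StoqMA-hardness at even orders.

## 2 Preliminaries

**Basic notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The space of symmetric tensors in $(\mathbb R^w)^{\otimes k}$ is $\mathcal M_k$. It is spanned by the powers $x^{\otimes k}$. Constants in $O(\cdot)$ are absolute.

QMA is the class of promise problems whose yes-instances have a quantum witness that can be verified in quantum polynomial time. AM is the class with classical two-message public-coin proofs. StoqMA is the class for which the ground energy problem of sign-free (stoquastic) local Hamiltonians is complete. One has $\mathrm{NP}\subseteq\mathrm{StoqMA}\subseteq \mathrm{QMA}\cap\mathrm{AM}$; see [14, 15]. QMA is not known to be contained in AM.

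**Problem settings.** We use the setting of [2]. A scalar model $f(\mathbf x,W)$ with $W\in\mathbb R^w$ is trained with the square loss on $n$ data, and $W^*$ interpolates them. Let

$$a_i=\nabla_Wf(\mathbf x_i,W^*),\qquad H_i=a_ia_i^T,\qquad H=\frac1n\sum_iH_i,\qquad K=(a_i^Ta_j)_{i,j\le n}.$$

We assume $K\neq0$. Note that $\|H\|=\|K\|/n$. For a uniformly random $B$-subset $\mathfrak I$ of the data, put

$$G=\frac1B\sum_{i\in\mathfrak I}H_i,\qquad M=I-\eta G,\qquad T_k=\mathbb E\,M^{\otimes k}.$$

Linearized SGD is $\tilde W_t=\Phi_t\tilde W_0$, where $\Phi_t=M_t\cdots M_1$ is a product of independent copies of $M$. Hence $\mathbb E\tilde W_t^{\otimes k}=T_k^t\,\mathbb E\tilde W_0^{\otimes k}$. Let $\rho_k$ be the norm of $T_k$ on $\mathcal M_k$.

**Definition 1** ([2])**.** $W^*$ is **$k$-th order linearly stable** if there is a constant $C$ with $\|\mathbb E\tilde W_t^{\otimes k}\|_F\le C\|\mathbb E\tilde W_0^{\otimes k}\|_F$ for all $t$ and all initial distributions.

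The next proposition collects elementary facts. Part (i) is essentially Theorem 1 of [2].

**Proposition 1.**

(i) *$W^*$ is $k$-th order stable if and only if $\rho_k\le1$.*

(ii) *For even $k$, we have $\rho_k^t\le\mathbb E\|\Phi_t\|_F^k\le w^k\rho_k^t$. If in addition $\rho_k\le1$, then $\|T_j\|\le1$ on all of $(\mathbb R^w)^{\otimes j}$ for every $j\le k$.*

(iii) *The learning rates at which all the orders $1,\dots,k$ are stable form an interval $(0,\eta_k]$. If $k$ is even, or if $w>n$, this is also the set of learning rates at which order $k$ is stable.*

We call $\eta_k$ the **critical learning rate** of order $k$.

**Definition 2.** An instance of **Moment Instability** consists of rational vectors $a_1,\dots,a_n$, a rational $\eta>0$, a batch size $B$, and positive integers $k,p$ written in unary. It is a yes-instance if $\rho_k\ge1+1/p$, and a no-instance if $\rho_k\le1$.

**Remark 1.** Every list of vectors occurs as a list of gradients. It suffices to take $f(\mathbf x,W)=W^T\mathbf x$, inputs $\mathbf x_i=a_i$, zero labels and $W^*=0$.

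## 3 The critical learning rate and the tangent kernel

For $j\ge1$, define

$$\kappa_j=\Big\|\int_0^\infty\big(Ke^{-sK}\big)^{\circ j}\,ds\Big\| .$$

Set $\Lambda_1=\|K\|/n$, and for $k\ge2$ set

$$
\Lambda_k=\begin{cases}\max\big\{\|K\|/n,\ \ \kappa_2/B,\ \ \kappa_k^{1/(k-1)}/B\big\},&k\text{ even},\\[4pt]
\max\big\{\Lambda_{k-1},\ \ \big(B^{1-k}\|K^{\circ k}\|/n\big)^{1/k}\big\},&k\text{ odd}.\end{cases}
$$

These numbers involve only $n\times n$ matrices. They can be approximated in time polynomial in $k$ and the size of the input. The proofs of all results are in the appendix.

**Theorem 1.** *For every $k$, $B$, $n$ and $w$,*

$$\frac1{4k\,\Lambda_k}\le\eta_k\le\frac{64}{\Lambda_k}.$$

For even $k$, the dependence on the batch size is $\Lambda_k(B)=\max\{\|H\|,\Lambda_k(1)/B\}$. So the linear scaling rule, with saturation at the threshold of gradient descent, holds at every even order.

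**Corollary 1.** *For even $k$, $\eta_k(B)$ is within a factor $O(k)$ of $\min\{B\,\eta_k(1),\,2/\|H\|\}$.*

Next, consider a model $f(\mathbf x,W)=\tilde f(W_1\mathbf x,W_2)$ with a fully trainable first layer $W_1$. Corollary 2 of [2] states that

$$|f(\cdot,W^*)|_{1,2k,\{\mathbf x_i\}}:=\Big(\frac1n\sum_i\|\nabla_{\mathbf x}f(\mathbf x_i,W^*)\|_{2k}^{2k}\Big)^{\frac1{2k}}\le\frac{\|(W_1^*)^T\|_{2k}}{\min_i\|\mathbf x_i\|_{2k}}\Big(\frac1n\sum_i\|a_i\|_{2k}^{2k}\Big)^{\frac1{2k}}.\tag{1}$$

In [2] the last factor is bounded by $(w/B)^{1/2k}\sqrt{2B/\eta}$. At order two, bounds on the gradients that do not depend on $w$ are known [4, 5]. Theorem 1 gives such a bound at all even orders.

**Corollary 2.** *If $k$ is even and $W^*$ is $k$-th order stable, then*

$$|f(\cdot,W^*)|_{1,2k,\{\mathbf x_i\}}\le12\,\frac{\|(W_1^*)^T\|_{2k}}{\min_i\|\mathbf x_i\|_{2k}}\sqrt{\frac B\eta}.$$

At very large orders, the sharpest batch decides stability.

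**Proposition 2.** *Let $N=\binom nB$ and $\eta_\infty=2/\max_{\mathfrak I}\|G\|$. Then $\eta_\infty\le\eta_k\le\frac12\big(1+(2N)^{1/k}\big)\eta_\infty$.*

**Discussion on the tightness of the bounds.** For fixed $B$, Proposition 2 gives a $(1+\varepsilon)$-approximation of $\eta_k$ in quasi-polynomial time. One uses the operators $T_j$ directly when $k=O(\varepsilon^{-1}\log (2N))$, and $\eta_\infty$ otherwise.

For unrestricted $B$, one should not expect an efficient formula with an absolute constant in place of $O(k)$. When $k>n$, Proposition 2 puts $\eta_k$ within a factor $3/2$ of $2B/\max_{|\mathfrak I|=B}\|K_{\mathfrak I\mathfrak I}\|$. This maximum is the sparse PCA value of $K$. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate within any constant factor [16]. We do not know whether the factor $O(k)$ is the best possible.

## 4 Certificates of instability

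We now turn to inverse-polynomial precision. An unstable tensor has exponentially many entries, but it is a state of only $k\lceil\log_2w\rceil$ qubits. At even orders there is also a classical way to prove instability, since the expectation in Proposition 1(ii) has no cancellations.

**Theorem 2.**

(i) *For every fixed $B$, Moment Instability is in QMA.*

(ii) *Restricted to even $k$, Moment Instability is in AM, even when $B$ is part of the input.*

Part (ii) follows the counting approach used for stoquastic Hamiltonians in [14]. Here the entries of $T_k$ may have both signs, and the positivity comes from the even power.

## 5 Quantum hardness of linear stability

**Theorem 3.** *Let $B=\eta=1$. Moment Instability is QMA-hard when restricted to odd $k$, and StoqMA-hard when restricted to even $k$. Both statements hold on instances where $w>n$, $K$ is positive definite, and every order below $k$ is stable. The same hardness holds for approximating $\eta_k$ to inverse-polynomial relative error.*

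**Corollary 3.** *For $B=1$, Moment Instability at odd orders is QMA-complete. It has no polynomial-time many-one reduction to the problem at even orders unless $\mathrm{QMA}\subseteq\mathrm{AM}$.*

The proof has two components. The first shows that SGD simulates Schrödinger operators.

Let $w\ge4$. The reflection with root $u$ is $R_u=I-2uu^T/\|u\|^2$, and it acts on functions by composition. Let $\Gamma$ be the group generated by the reflections with roots

$$e_a\pm e_b\quad(1\le a<b\le3),\qquad e_l\quad(4\le l\le w).$$

This group preserves $x_1x_2x_3$, so it has odd invariant functions. Let $V(x)=\sum_{l,m}V_{lm}x_l^2x_m^2$ have symmetric rational coefficients. Let $\mathcal R$ be a list of reflections with rational roots, with repetitions allowed. On the unit sphere $S\subset\mathbb R^w$, with Laplacian $\Delta_S\preceq0$, consider

$$\mathcal S=\Delta_S+V+\sum_{R\in\mathcal R}R .$$

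Let $E_+$ be the supremum of $\langle\phi,\mathcal S\phi\rangle/\|\phi\|^2$ over smooth, $\Gamma$-invariant, even functions $\phi$. Let $E_-$ be the same supremum over odd functions.

**Proposition 3.** *Let $V$, $\mathcal R$, a rational $E$ and a sign $\pm$ be given, and let $s\ge w+|\mathcal R|+|E|+\sum|V_{lm}|$ be an integer. In time polynomial in $s$ and the input length, one can construct $k$ with $(-1)^k=\pm1$, and rational vectors $a_1,\dots,a_n\in\mathbb R^w$ with $\|a_i\|^2\le2+\frac1{2k}$. For $B=\eta=1$, the following hold on symmetric tensors:*

1. *$T_j\succeq-\frac12I$ for $j\le k$;*
2. *$n(T_j-I)\preceq-I$ for $1\le j<k$;*
3. *$\big|\lambda_{\max}\big(n(T_k-I)\big)-(E_\pm-E)\big|\le1$.*

The second component places a spin system in the wells of $V$. Let $X_l,Z_l$ be the Pauli matrices on qubit $l$ out of $q$ qubits, and let

$$\mathsf H_\pm=\sum_l\alpha_lZ_l+\sum_{l<m}\beta_{lm}Z_lZ_m+\sum_l\alpha'_lX_l\ \pm\sum_{l<m}\beta'_{lm}X_lX_m .\tag{2}$$

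All coefficients are integers, and $\alpha'_l,\beta'_{lm}\ge0$. Let $b$ be $q$ plus the sum of their absolute values.

**Proposition 4.** *In time polynomial in $b$, one can construct $V$ and $\mathcal R$ in dimension $w=2q+3$, and integers $\omega$ and $h\ge4$, such that for both signs*

$$\big|E_\pm+\omega(w-1)-h\,\lambda_{\max}(\mathsf H_\pm)\big|\le h/2 .$$

*The numbers $\omega$, $h$, $|\mathcal R|$ and $\sum|V_{lm}|$ are bounded by a polynomial in $b$.*

The off-diagonal entries of $\mathsf H_+$ are nonnegative, while those of $\mathsf H_-$ need not be. This is where the two parities separate.

## 6 Conclusion

Up to a factor $O(k)$ in the learning rate, $k$-th order linear stability is an explicit condition on entrywise powers of the tangent kernel. At inverse-polynomial precision it is a quantum many-body problem. It is complete for QMA at odd orders, and it has classical interactive certificates at even orders. In particular, unless P = QMA, the efficiently computable exact threshold at order two has no extension that is polynomial in the order.

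The hardness results are worst-case statements about the linearized dynamics, and they use orders that grow polynomially with the input. The exact complexity of the even orders, between StoqMA and $\mathrm{AM}\cap\mathrm{QMA}$, remains open. So does the existence of a polynomial-time constant-factor approximation at batch size one.

## A Proofs for Sections 2 and 3

For $J\subseteq[k]$, let $A^{\otimes J}$ act as $A$ on the tensor factors in $J$ and as the identity on the others. Put

$$T_J=\mathbb EM^{\otimes J},\qquad D_J=\frac1n\sum_iH_i^{\otimes J},\qquad C_J=\sum_{a\in J}H^{\otimes\{a\}} .$$

We write $D_j,C_j$ for the operators on $(\mathbb R^w)^{\otimes j}$ with $J=[j]$.

### A.1 Proof of Proposition 1

(i) Clearly $\rho_k\le1$ implies stability. Conversely, stability bounds $T_k^tx^{\otimes k}$ for every $x$. These powers span $\mathcal M_k$ and $T_k$ is symmetric, so $\rho_k\le1$.

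(ii) For every $j$, we have $\|T_j\|^t=\|\mathbb E\Phi_t^{\otimes j}\|\le\mathbb E\|\Phi_t\|_F^j$. For even $k$,

$$\mathbb E\|\Phi_t\|_F^k\le w^{k-2}\sum_{l,m}\mathbb E(\Phi_t)_{lm}^k=w^{k-2}\sum_{l,m}\langle e_l^{\otimes k},T_k^te_m^{\otimes k}\rangle\le w^k\rho_k^t .$$

If $\rho_k\le1$, Jensen's inequality gives $\|T_j\|^t\le w^j$ for all $t$ and $j\le k$. Hence $\|T_j\|\le1$.

(iii) Suppose that the orders $1,\dots,k$ are stable at $\eta$, and let $0<\theta<1$. For $j\le k$, the $j$-th operator at learning rate $\theta\eta$ is

$$\sum_{J\subseteq[j]}\theta^{|J|}(1-\theta)^{j-|J|}T_J.$$

On $\mathcal M_j$, the quadratic form of each $T_J$ is bounded by $1$ in absolute value. This follows from (ii) for $J\ne[j]$, and from (i) for $J=[j]$. So the stable set is an interval. It contains its right endpoint by continuity, and it is bounded since $\eta_1=2/\|H\|$.

For even $k$, the last claim follows from (ii). If $w>n$, take $e\ne0$ orthogonal to all $a_i$. The symmetric product with $e^{\otimes(k-j)}$ embeds $\mathcal M_j$ in $\mathcal M_k$ and intertwines $T_j$ with $T_k$. Thus $\rho_j\le\rho_k$. ∎

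### A.2 Proof of Theorem 1

The case $k=1$ is immediate, so let $k\ge2$.

**Lemma 1.** *The number $\kappa_j$ is the least $\kappa$ such that $D_j\preceq\kappa C_j$. If $k$ is even and $1\le j\le k$, then $\kappa_j\le(B\Lambda_k)^{j-1}$.*

*Proof.* We may restrict to the span of the $a_i$, where $H$ is invertible. Write $D_j=\frac1nQQ^T$, where $Q$ has columns $a_i^{\otimes j}$. The least $\kappa$ is $\|\frac1nQ^TC_j^{-1}Q\|$. We have

$$C_j^{-1}=\int_0^\infty(e^{-sH})^{\otimes j}ds,\qquad a_i^Te^{-sH}a_{i'}=(Ke^{-sK/n})_{ii'} .$$

Rescaling $s$ proves the first claim. In particular $\kappa_1=1$.

For $j=2(1-\theta)+k\theta$ with $\theta\in[0,1]$, and a unit vector $x$, Hölder's inequality gives

$$\int_0^\infty\sum_{i,i'}|x_i||x_{i'}|\,\big|(Ke^{-sK})_{ii'}\big|^j\,ds\le\kappa_2^{1-\theta}\kappa_k^\theta\le(B\Lambda_k)^{j-1}.\qquad∎$$

**Lower bound.** Let $\theta=\eta\Lambda_k\le1/(4k)$ and $Y=\eta C_k$. Then $0\preceq Y\preceq\frac14I$, and

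$$T_k=I-Y+\sum_{|J|\ge2}(-1)^{|J|}\,\eta^{|J|}\,\mathbb EG^{\otimes J}.\tag{3}$$

Expand $G^{\otimes J}$ and group the terms by which sample indices coincide. Any $r$ distinct samples all lie in the batch with probability at most $(B/n)^r$. Since every term is positive semidefinite,

$$0\preceq\eta^{|J|}\mathbb EG^{\otimes J}\preceq\sum_{\pi\text{ partition of }J}\ \prod_{J'\in\pi}\eta^{|J'|}B^{1-|J'|}D_{J'} .\tag{4}$$

By Lemma 1, the factor belonging to $J'$ is at most $Z_{J'}:=\theta^{|J'|-1}\eta C_{J'}$. The only possible exception is $J'=[k]$ with $k$ odd. That factor has norm $\eta^kB^{1-k}\|K^{\circ k}\|/n\le\theta^k\le1$, and it belongs to a term of (3) with a negative sign.

The operators $Z_{J'}$ commute, and their sum over nonempty $J'$ is $Z=(1+\theta)^{k-1}Y\preceq e^{1/4}Y$. Factors on disjoint blocks act on different tensor positions, so their bounds can be multiplied. Summed over all nonempty $J$, the non-exceptional terms of (4) are therefore at most $e^Z-I\preceq2Y$. The sets with $|J|=1$ contribute exactly $Y$, so the others contribute at most $Y$.

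Now (3) gives $-2Y\preceq T_k\preceq I$, and order $k$ is stable. The lower orders follow from Proposition 1(ii). For odd $k$, we first apply the argument to $k-1$, using $\Lambda_{k-1}\le\Lambda_k$.

**Upper bound for even $k$.** We have $\eta_k\|H\|\le2$. Since $\eta_k\le\eta_2$, it remains to prove $\kappa_k^{1/(k-1)}\le64B/\eta_k$ for every even $k$.

If $B>n/2$, use $D_k\preceq\max_i\|a_i\|^{2(k-1)}C_k$. It gives $\kappa_k^{1/(k-1)}\le n\|H\|\le4B/\eta_k$.

Let $B\le n/2$ and take $\eta=\eta_k/2$, so that $\bar M=I-\eta H\succeq0$. Fix $x,z\in\mathbb R^w$ and put

$$c_i=\eta z^TH_ix,\qquad \bar c=\frac1n\sum_ic_i,\qquad \xi=\frac1B\sum_{i\in\mathfrak I}(c_i-\bar c),\qquad y=z^T\bar Mx .$$

Then $z^TMx=y-\xi$. Expanding around $y-\xi/2$ and applying Jensen's inequality,

$$\tfrac12\mathbb E(y-\xi)^k+\tfrac12y^k\ge\mathbb E(y-\xi/2)^k+\mathbb E(\xi/2)^k\ge y^k+2^{-k}\mathbb E\xi^k .\tag{5}$$

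Draw distinct indices $i_1,i_1',\dots,i_B,i_B'$ uniformly, and let $\xi,\xi'$ be the values on the two resulting batches. Exchanging $i_l$ with $i'_l$ preserves the joint law. So we may insert independent random signs in $\xi-\xi'=\frac1B\sum_l(c_{i_l}-c_{i'_l})$. This gives

$$2^k\mathbb E\xi^k\ge\mathbb E(\xi-\xi')^k\ge B^{1-k}\,\mathbb E(c_{i_1}-c_{i_1'})^k\ge B^{1-k}\,\frac1n\sum_i(c_i-\bar c)^k .\tag{6}$$

Also $c_i^k\le2^{k-1}\big((c_i-\bar c)^k+\bar c^k\big)$. Define

$$F_1=\tfrac12T_k+\tfrac12\bar M^{\otimes k}+\tfrac12(\eta H)^{\otimes k},\qquad F_2=\bar M^{\otimes k}+2\cdot8^{-k}B^{1-k}\eta^kD_k .$$

Adding $\frac12\bar c^k$ to (5) and using (6) shows that $\langle z^{\otimes k},(F_1-F_2)x^{\otimes k}\rangle\ge0$ for all $x,z$.

Both operators are symmetric, and both preserve the cone of sums of $k$-th powers. So the identity $F_1^t-F_2^t=\sum_{r<t}F_1^r(F_1-F_2)F_2^{t-1-r}$ extends the last inequality to all powers.

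The eigenvalues of $\bar M^{\otimes k}+(\eta H)^{\otimes k}$ have the form $\prod(1-t_a)+\prod t_a$ with $t_a\in[0,1]$. They lie in $[0,1]$, and hence $\|F_1\|\le1$. It follows that

$$\|F_2^tx^{\otimes k}\|_F^2\le\langle x^{\otimes k},F_1^{2t}x^{\otimes k}\rangle\le\|x\|^{2k}.$$

Therefore $F_2\preceq I$ on $\mathcal M_k$, that is,

$$2\cdot8^{-k}B^{1-k}\eta^kD_k\preceq I-\bar M^{\otimes k}\preceq\eta C_k .$$

This extends to the whole tensor space, since both sides preserve $\mathcal M_k$ and $D_k$ vanishes on $\mathcal M_k^\perp$. By Lemma 1, $\kappa_k\le4(8B/\eta)^{k-1}\le(64B/\eta_k)^{k-1}$.

**Upper bound for odd $k$.** First, $\eta_k\le\eta_{k-1}\le64/\Lambda_{k-1}$. At $\eta=\eta_k$, keep only the terms of $G^{\otimes k}$ in which all sample indices agree. As quadratic forms on $\mathcal M_k$,

$$\eta^kB^{1-k}D_k\preceq\eta^k\mathbb EG^{\otimes k}=\sum_{J\subseteq[k]}(-1)^{|J|}T_J\preceq2^kI .$$

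Since $\|D_k\|=\|K^{\circ k}\|/n$, the proof is complete. ∎

**Remark 2** (computing $\kappa_j$)**.** Scale $K$ so that $\max_iK_{ii}=1$. The entries of $Ke^{-sK}$ are then at most $\min(1,1/s)$ in absolute value, and they are $n^2$-Lipschitz in $s$. A diagonal entry of the integral shows that $\kappa_j\ge1/(jn)$. So for $j\ge2$, a truncated Riemann sum with $\mathrm{poly}(n,j,1/\varepsilon)$ terms gives relative error $\varepsilon$.

### A.3 Proof of Corollary 2

Test $D_k\preceq\kappa_kC_k$ on the tensor $\sum_le_l^{\otimes k}$. This gives $\frac1n\sum_i\|a_i\|_k^{2k}\le k\kappa_k\operatorname{Tr}H$. For $k=2$, the Cauchy–Schwarz inequality then gives $\operatorname{Tr}H\le2\kappa_2$. By Theorem 1,

$$\frac1n\sum_i\|a_i\|_{2k}^{2k}\le\frac1n\sum_i\|a_i\|_{k}^{2k}\le2k\,\kappa_2\kappa_k\le2k\,(64B/\eta)^k .$$

Insert this in (1), and use $8(2k)^{1/2k}\le12$. ∎

### A.4 Proof of Proposition 2

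For $\eta\le\eta_\infty$, every $M$ is a contraction. Suppose instead that some $M$ has an eigenvalue $-\mu<-1$, with unit eigenvector $u$. Every batch satisfies $u^TMu\le1$. So $\mathbb E(u^TMu)^k$ is at least $\mu^k/N$ for even $k$, and at most $1-\mu^k/N$ for odd $k$. In both cases

$$\rho_k\ge\mu^k/N-1.\tag{7}$$

Stability therefore forces $\eta\max_{\mathfrak I}\|G\|-1\le(2N)^{1/k}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2(i)

For fixed $B$, the number $N$ of batches is polynomial. Let $\mu_0=\max(1,\max_{\mathfrak I}\|M\|)$, and compute a rational $\mu\ge\mu_0$ with $\mu^k\le2\mu_0^k$. If $\mu^k>4N$, then $\rho_k>1$ by (7), and the verifier accepts.

Otherwise, the witness is a sign $\sigma$ and a state $\psi$ of $k$ registers of dimension $w$. The verifier proceeds as follows.

1. It measures the projection $\Pi$ onto the symmetric subspace, which takes polynomial time [18]. If this test fails, the score is $0$.
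2. If the test succeeds, it draws one batch. It measures every register with the two-outcome measurement $\frac12(I\pm M/\mu)$, whose outcomes are $\pm1$. The score is $\sigma$ times the product of the outcomes.
3. It accepts with probability $(1+\text{score})/2$.

Each measurement in step 2 acts on $O(\log w)$ qubits, so it can be implemented to any inverse-polynomial accuracy. The expected score is $\sigma\mu^{-k}\langle\Pi\psi,T_k\Pi\psi\rangle$. Hence the best acceptance probability is $\frac12+\rho_k/(2\mu^k)$. The two cases are separated by at least $1/(8Np)$, and standard amplification applies. ∎

### B.2 Proof of Theorem 2(ii)

Take $t=p\lceil\log_2(2w^k)\rceil$. By Proposition 1(ii), $\mathbb E\|\Phi_t\|_F^k$ is at least $2w^k$ on yes-instances, and at most $w^k$ on no-instances.

Since $k$ is even, there is an integer $d$ of polynomial bit length such that $d\|\Phi_t\|_F^k$ is a nonnegative integer for every sequence of batches. Consider the set of pairs consisting of a sequence of batches and an integer $r$ with $1\le r\le d\|\Phi_t\|_F^k$. Membership is decidable in polynomial time, and the cardinality is $dN^t\,\mathbb E\|\Phi_t\|_F^k$. For such a set and a given number $m$, the Goldwasser–Sipser protocol [19] distinguishes in AM between cardinality at least $2m$ and at most $m$. ∎

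## C Proofs for Section 5

We use a form of the projection lemma of [20].

**Lemma 2.** *Let $\Pi$ be an orthogonal projection. Let $A$ be a self-adjoint operator that commutes with $\Pi$ and satisfies $A\preceq-g$ on $\ker\Pi$. Let $Y$ be self-adjoint with $\|Y\|\le y$. Let $\lambda$ and $\lambda_\Pi$ be the suprema of the Rayleigh quotient of $A+Y$ on the whole space and on the range of $\Pi$. Then, for every $\delta>0$,*

$$\lambda_\Pi\le\lambda\le\max\{\lambda_\Pi+\delta,\ -g+y+y^2/\delta\}.$$

*Proof.* Write $\phi=\phi_1+\phi_2$ with $\phi_1=\Pi\phi$. The only cross term is $2\langle\phi_1,Y\phi_2\rangle$, and it is at most $\delta\|\phi_1\|^2+y^2\|\phi_2\|^2/\delta$. ∎

### C.1 Proof of Proposition 3

We may assume that $s$ exceeds a large absolute constant. Choose $k\in\{s^6,s^6+1\}$ of the required parity, and put

$$L=s^2,\qquad\tau=s^{-11},\qquad P=s^{58}.$$

**Step 1: tensors as polynomials.** Identify $A\in\mathcal M_j$ with the homogeneous polynomial $\phi(x)=\langle A,x^{\otimes j}\rangle$. The Frobenius product becomes a multiple of the Fischer product, in which multiplication by $x_l$ is adjoint to $\partial_l$. In degree $j$, the operator $x_l\partial_m$ has norm at most $j$. The operator $M^{\otimes j}$ maps $\phi$ to $\phi(Mx)$.

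For a unit vector $u$, the operator $N_u=\langle u,x\rangle\partial_u$ is self-adjoint, with spectrum in $\{0,\dots,j\}$. A sample $a=\sqrt t\,u$ contributes

$$(I-aa^T)^{\otimes j}-I=(1-t)^{N_u}-I$$

to $n(T_j-I)$. For $t\le1$ and $j\le k$, Taylor's formula gives

$$(1-t)^{N_u}-I=-\langle a,x\rangle\partial_a+\tfrac12\langle a,x\rangle^2\partial_a^2+O(t^3k^3).\tag{8}$$

In degree $j$ we also have $\|x\|^2\Delta=j(j+w-2)+\Delta_S$. The eigenspaces of $\Delta_S$ consist of the polynomials $\|x\|^{j-\ell}Y$, with $Y$ harmonic of degree $\ell\le j$ and $\ell\equiv j\pmod 2$. The eigenvalue is $-\ell(\ell+w-2)$.

**Step 2: small gradients give the Laplacian and the potential.** Let $v\in\mathbb R^w$ be a random vector with 6-wise independent coordinates. Each coordinate takes the values $0$, $\pm1$, $\pm2$ with probabilities $\frac12$, $\frac16$ each and $\frac1{12}$ each. Then $\mathbb Ev_l^2=1$ and $\mathbb Ev_l^4=3$.

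Such a vector exists on a uniform sample space $\Omega$ of size $O(w^{12})$. Indeed, evaluate random polynomials of degree at most five at $w$ points, over fields of characteristic two and three of size $O(w)$. Projecting the values gives 6-wise independent uniform variables on a set of $4\cdot3$ elements.

Let $\mu_{ll}=V_{ll}/k^2$, and $\mu_{lm}=V_{lm}/(3k^2)$ for $l\ne m$. Let $g(0)=g(\pm2)=\frac12$ and $g(\pm1)=-1$. Then $\mathbb Eg(v_l)=\mathbb Eg(v_l)v_l^2=0$ and $\mathbb Eg(v_l)v_l^4=1$. Define

$$\psi(v)=1+\frac14\sum_{l<m}\mu_{lm}(v_l^2-1)(v_m^2-1)+\sum_l\mu_{ll}\,g(v_l).$$

This function is positive, since $\sum|\mu_{lm}|\le s/k^2$. By 6-wise independence,

$$\mathbb E\psi=1,\qquad\mathbb E\psi v_l^2=1,\qquad\mathbb E\psi v_l^4=3+\mu_{ll},\qquad\mathbb E\psi v_l^2v_m^2=1+\mu_{lm}\quad(l\ne m).$$

All the other $\psi$-weighted moments of degree two or four vanish. Hence, in degree $j$,

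$$\mathbb E\big[\psi\,\langle v,x\rangle^2\partial_v^2\big]=\|x\|^2\Delta+2j(j-1)+\hat V=j(3j+w-4)+\Delta_S+\hat V,$$

where

$$\hat V=\sum_l\mu_{ll}x_l^2\partial_l^2+\sum_{l\ne m}\mu_{lm}\big(x_l^2\partial_m^2+2x_lx_m\partial_l\partial_m\big),\qquad\|\hat V\|=O(s).$$

For each point of $\Omega$, include $\lfloor2\tau^{-4}\psi(v)/|\Omega|\rfloor$ copies of the sample $\tau v$. By (8), the total contribution of these samples is

$$-2\tau^{-2}j+j(3j+w-4)+\Delta_S+\hat V+O(1/s).\tag{9}$$

Here the Taylor remainders add up to $O(\tau^2w^3k^3)$, and the rounding costs $O(|\Omega|\tau^2wk)$. Both are $O(1/s)$.

**Step 3: large gradients cancel the damping.** List the six unit roots $(e_a\pm e_b)/\sqrt2$ once, and each $e_l$ with $l\ge4$ twice. This list satisfies $\sum uu^T=2I$, so $\sum N_u=2j$. Define $\gamma$ and $\epsilon$ by

$$k(3k+w-4-\gamma)=|\mathcal R|-E,\qquad2P\epsilon=2\tau^{-2}-\gamma .$$

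Then $0<\epsilon\le s^{-36}$. Include $P$ copies of $\sqrt{2+\epsilon}\,u$ for each $u$ in the list. Since $R_u=(-1)^{N_u}$, they contribute

$$P\sum_u\big(R_u(1+\epsilon)^{N_u}-I\big)=-Q+2P\epsilon j+O(Pw\epsilon^2k^2),\tag{10}$$

where

$$Q=P\sum_u(I-R_u)(1+\epsilon)^{N_u}\succeq P\sum_u(I-R_u).$$

The error in (10) is $O(1/s)$, and $Q$ vanishes on $\Gamma$-invariant polynomials.

The six reflections in the first three coordinates are the transpositions of a group isomorphic to $S_4$. Their sum has integer eigenvalues in every representation, and it commutes with the coordinate reflections. Hence $\sum_u(I-R_u)\succeq I$ on the orthogonal complement of the invariants.

**Step 4: assembling the samples.** For each $R\in\mathcal R$, include one sample of length $\sqrt2$ along its root. It contributes $R-I$. Then double the number of samples by adding zero vectors, which leaves $n(T_j-I)$ unchanged. Finally, round all entries to rationals with exponentially small error.

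Every $M^{\otimes j}$ has norm at most $2$, and half of these operators equal $I$. This proves claim 1. By (9) and (10), for all $j\le k$,

$$n(T_j-I)=c_j+(\Delta_S-Q)+\hat V+\sum_{R\in\mathcal R}R+O(1/s),\tag{11}$$

where

$$c_j=-3j(k-j)+\tfrac jk(|\mathcal R|-E)-|\mathcal R| .$$

For $1\le j<k$, the right side of (11) is at most $-3(k-1)+O(s)$. This proves claim 2. For $j=k$, we have $c_k=-E$.

**Step 5: comparison with $\mathcal S$.** Let $\Pi$ project onto the $\Gamma$-invariant polynomials of degree $k$ whose harmonic components have $\ell\le L$. It commutes with $\Delta_S-Q$. On $\ker\Pi$, we have $\Delta_S-Q\preceq-\min(L^2,P)=-s^4$.

The range of $\Pi$ contains $\|x\|^k$ or $\|x\|^{k-3}x_1x_2x_3$, so $\lambda_\Pi\ge-O(s)$ in Lemma 2. That lemma, with $y=O(s)$ and $\delta=\frac14$, shows that compressing $\Delta_S-Q+\hat V+\sum R$ to the range of $\Pi$ changes its top eigenvalue by at most $\frac14$.

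The same argument applies to $\mathcal S$ on the $\Gamma$-invariant functions of the given parity in $L^2(S)$. Compressing to $\ell\le L$ changes $E_\pm$ by at most $\frac14$. It remains to compare the two compressions, which use different inner products.

Let $Y$ be harmonic of degree $\ell$. Its squared Fischer norm is $w(w+2)\cdots(w+2\ell-2)\|Y\|_{L^2}^2$, where the measure on $S$ is normalized. Also $\Delta(\|x\|^{2i}Y)=2i(2i+2\ell+w-2)\|x\|^{2i-2}Y$. It follows that $\|x\|^{k-\ell}Y$ has Fischer norm $d_\ell\|Y\|_{L^2}$, where

$$d_\ell^2=(k-\ell)!!\ \,w(w+2)\cdots(w+k+\ell-2),\qquad\frac{d_{\ell+2}^2}{d_\ell^2}=\frac{k+\ell+w}{k-\ell}.$$

Let $\mathcal J$ restrict a polynomial to $S$ and multiply its $\ell$-th component by $d_\ell/d_{\ell_0}$, where $\ell_0\in\{0,1\}$ has the parity of $k$. Up to a scalar, $\mathcal J$ is an isometry into $L^2(S)$. It commutes with $\Delta_S$ and with all orthogonal maps. For $\ell\le L+4$, its multipliers are $1+O((L+w)^2/k)=1+O(s^{-2})$.

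After restriction to $S$, the operator $x_l\partial_m$ becomes $kx_lx_m+x_l\nabla^S_m$, where $\nabla^S$ is the tangential gradient. It raises the harmonic degree by at most two. Moreover, $\|\nabla^S\phi\|_{L^2}\le(\ell+w)\|\phi\|_{L^2}$ when $\phi$ has harmonic degree at most $\ell$. Now use

$$x_lx_m\partial_{l'}\partial_{m'}=(x_l\partial_{l'})(x_m\partial_{m'})-\delta_{l'm}\,x_l\partial_{m'} .$$

On harmonic degrees at most $L$, this gives $\hat V=V+O(s(L+w)/k)$ in the $L^2$ operator norm. Therefore the compressions of $\mathcal J\hat V\mathcal J^{-1}$ and of $V$ differ by $O(1/s)$. The other terms agree exactly. Together with (11), this proves claim 3. ∎

### C.2 Proof of Proposition 4

Let $\nu=C_0b^6$, where $C_0$ is a large absolute integer. Put

$$\omega=\nu^{10},\qquad h=\nu^9,\qquad\varrho=\nu^{-4},\qquad r^2=q+12 .$$

For $x\in S$, write $rx=(z_1,z_2,z_3,u_1,v_1,\dots,u_q,v_q)$. Define

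$$r^2U=\frac1{16}\sum_{a=1}^3(z_a^2-4)^2+\sum_{l=1}^q\Big[\frac14(u_l^2+v_l^2-1)^2+u_l^2v_l^2\Big],$$

$$F=\sum_l\alpha_l(u_l^2-v_l^2)+\sum_{l<m}\beta_{lm}(u_l^2-v_l^2)(u_m^2-v_m^2),$$

and let $V=-\omega^2U+hF$. Using $\|x\|^2=1$, we can write $V$ in the required homogeneous form.

Let $f_l=e_{u_l}-e_{v_l}$. The list $\mathcal R$ contains $h\alpha'_l$ copies of the reflection with root $f_l$, and $4h\beta'_{lm}$ copies of the reflection with root $4e_1+f_l+f_m$. The operator $Y=hF+\sum_{R\in\mathcal R}R$ has norm $O(hb^3)$.

**Step 1: the wells.** The zeros of $U$ are the points with $z_a=\pm2$ and $(u_l,v_l)\in\{(\pm1,0),(0,\pm1)\}$. They all lie on $S$, and we call them wells.

Each summand of $r^2U$ is a fixed polynomial in one or two variables. It grows quartically, and its Hessian is $2I$ at each of its zeros. So, if $\vartheta$ is the geodesic distance to the nearest well, there is an absolute $c>0$ with

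$$U\ge c\vartheta^2\ \text{ on }S,\qquad U=\vartheta^2+O(r\vartheta^3)\ \text{ for }\vartheta\le1/r.\tag{12}$$

**Step 2: one state per well.** We follow the localization argument of [21], keeping track of the dimension. In this proof $S$ carries its unnormalized surface measure. Let $\mathcal A=-\Delta_S+\omega^2U$.

For each well $\xi$, choose a radial cutoff $\chi_\xi$, with the same profile for all wells. It equals $1$ within distance $\varrho$ of $\xi$, and $0$ beyond $2\varrho$. These caps are disjoint. Choose the profile and a further function $\chi_0$ so that $\chi_0^2+\sum_\xi\chi_\xi^2=1$ and all gradients are $O(1/\varrho)$. The IMS localization formula gives

$$\langle\phi,\mathcal A\phi\rangle\ge\langle\chi_0\phi,\mathcal A\chi_0\phi\rangle+\sum_\xi\langle\chi_\xi\phi,\mathcal A\chi_\xi\phi\rangle-O(\nu^8)\|\phi\|^2 .$$

On the support of $\chi_0$, (12) gives $\omega^2U\ge c\nu^{12}\ge\omega(w+1)$.

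On a cap, use normal coordinates $y\in\mathbb R^{w-1}$. The metric is $I+O(\varrho^2)$, and the volume density is $1+O(w\varrho^2)$. By (12), $\omega^2U=\omega^2\|y\|^2+O(r\nu^8)$. The flat oscillator $-\Delta+\omega^2\|y\|^2$ has the simple lowest eigenvalue $\omega(w-1)$, and its next eigenvalue is $\omega(w+1)$. Its ground state is $e^{-\omega\|y\|^2/2}$. Since $\omega\varrho^2=\nu^2$ is much larger than $w$, the relative mass of this state outside radius $\varrho$ is $e^{-\Omega(\nu^2)}$.

Let $g_\xi$ be the function $\chi_\xi e^{-\omega\|y\|^2/2}$, normalized in $L^2(S)$. The estimates above give

$$\langle g_\xi,\mathcal Ag_\xi\rangle=\omega(w-1)+O(w^2\nu^8),\tag{13}$$

$$\langle\chi_\xi\phi,\mathcal A\chi_\xi\phi\rangle\ge\big(\omega(w+1)-O(w^2\nu^8)\big)\|\chi_\xi\phi\|^2-\big(2\omega+O(w\nu^2)\big)\langle\phi,g_\xi\rangle^2 .$$

The $g_\xi$ are orthonormal. Let $\Pi$ be the projection onto their span. Summing over the caps gives

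$$-\mathcal A+\omega(w-1)\preceq-2\omega(I-\Pi)+O(w^2\nu^8).\tag{14}$$

The error does not depend on the number of wells, since the caps are disjoint.

The group $\Gamma$ and the map $x\mapsto-x$ permute the $g_\xi$, so they commute with $\Pi$. Let $\lambda_\pm$ be the top eigenvalue of $Y$ compressed to the $\Gamma$-invariant functions of parity $\pm$ in the range of $\Pi$.

For a lower bound on $E_\pm$, use (13) and the disjointness of the supports. For an upper bound, use (14), and apply Lemma 2 in this symmetry sector with $A=-2\omega(I-\Pi)$, $y=O(hb^3)$ and $\delta=y^2/\omega$. We obtain

$$E_\pm+\omega(w-1)=\lambda_\pm+O(b^6\nu^8).\tag{15}$$

**Step 3: the effective Hamiltonian.** The $\Gamma$-orbits of wells all have the same size. They are labelled by $\sigma=\operatorname{sign}(z_1z_2z_3)$ and by the bit string $\theta=(v_1^2,\dots,v_q^2)$. Let $|\sigma,\theta\rangle$ be the normalized sum of the $g_\xi$ over an orbit. The map $x\mapsto-x$ reverses $\sigma$ and fixes $\theta$. So the sector of parity $\pm$ has the orthonormal basis

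$$|\theta\rangle=\big(|+,\theta\rangle\pm|-,\theta\rangle\big)/\sqrt2,\qquad\theta\in\{0,1\}^q .$$

At a well, $u_l^2-v_l^2=(-1)^{\theta_l}$. Hence $F$ compresses to $\sum\alpha_lZ_l+\sum\beta_{lm}Z_lZ_m+O(b^3\varrho)$.

A reflection $R$ carries $g_\xi$ to the same radial function centred at $R\xi$. For our roots, $rR\xi\in\frac1{10}\mathbb Z^w$. So either $R\xi$ is a well, or its distance from every well is at least $1/(10r)>4\varrho$. In the first case $\Pi Rg_\xi=g_{R\xi}$, and in the second $\Pi Rg_\xi=0$.

The reflection with root $f_l$ exchanges $u_l$ and $v_l$. It therefore compresses to $X_l$.

The root $4e_1+f_l+f_m$ has squared length $20$. Its reflection subtracts $t$ times the root from $r\xi$, where

$$t=\frac{4z_1+(u_l-v_l)+(u_m-v_m)}{10}\in\frac{z_1}2\cdot\Big\{\frac35,\frac45,1\Big\}.$$

The new first coordinate $z_1-4t$ equals $\pm2$ only when $t=z_1/2$. This happens exactly when $u_l-v_l=u_m-v_m=z_1/2$, which holds on one quarter of each orbit. On that quarter, the reflection reverses $z_1$, exchanges $u_l$ with $v_l$, and exchanges $u_m$ with $v_m$. So it flips $\theta_l$, $\theta_m$ and $\sigma$. Its compression to the sector of parity $\pm$ is therefore $\pm\frac14X_lX_m$.

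Thus $\lambda_\pm=h\lambda_{\max}(\mathsf H_\pm)+O(hb^3\varrho)$. By (15), the total error is $O(h/C_0)$. This is at most $h/2$ when $C_0$ is large. ∎

### C.3 Proof of Theorem 3

We use two known results. Both concern deciding whether the ground energy lies below one threshold or above another, with polynomially bounded coefficients and an inverse-polynomial gap between the thresholds.

- For $\sum J_{lm}(X_lX_m+Z_lZ_m)$ with $J_{lm}\ge0$, this problem is QMA-complete [17, Theorem 2].
- For $\sum(h_lX_l+g_lZ_l)+\sum g_{lm}Z_lZ_m$, it is StoqMA-complete [15, Corollary 2]. After conjugating by some of the $Z_l$, we may assume that $h_l\le0$.

Negate the Hamiltonian, multiply it by a polynomially large number, and round the coefficients. The first problem becomes that of distinguishing $\lambda_{\max}(\mathsf H_-)\ge e+1$ (yes) from $\lambda_{\max}(\mathsf H_-)\le e-1$ (no). Here $\mathsf H_-$ has the form (2), and $b$ and $|e|$ are polynomially bounded. The second becomes the same problem for $\mathsf H_+$.

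Apply Proposition 4, and then Proposition 3 with $E=he-\omega(w-1)$. The difference $E_\pm-E$ is at least $2$ on yes-instances, and at most $-2$ on no-instances. We obtain vectors with $\rho_j\le1-1/n$ for $1\le j<k$, and with

$$\rho_k\ge1+\frac1n\ \text{ on yes-instances},\qquad\rho_k\le1-\frac1n\ \text{ on no-instances}.$$

The order $k$ is odd for the first problem and even for the second.

**Making the instance over-parameterized.** Let $\Pi_0$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal N=\ker K$. It is a rational matrix. Put

$$a_i'=(a_i,\ \zeta\,\Pi_0e_i)\in\mathbb R^{w+n},\qquad\zeta=\frac{c}{k^2n},$$

where $c>0$ is a small absolute rational constant. The new kernel matrix $K+\zeta^2\Pi_0$ is positive definite, and there are more than $n$ parameters.

Let $T_j'$ be the new moment operators. Since the $k$-th powers of the norms of the step matrices are $O(1)$, each $T_j'$ is within $O(k\zeta)$ of its value at $\zeta=0$. So yes-instances satisfy $\rho_k\ge1+1/(2n)$, and we take $p=2n$. Also $T_j'\succeq-I$ on symmetric tensors for $j\le k$.

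It remains to prove $T_j'\preceq I$ for $j<k$, and for $j=k$ on no-instances. Directions orthogonal to all the $a'_i$ only add copies of the lower-order operators. So we may work in $\mathbb R^w\oplus\mathcal N$.

Split a symmetric tensor as $\phi+\phi'$, where $\phi\in\operatorname{Sym}^j(\mathcal N)$ and $\phi'$ is orthogonal to this subspace. At $\zeta=0$, the operator on the orthogonal complement is a direct sum of copies of $T_1,\dots,T_j$ acting on symmetric tensors. Hence

$$\langle\phi',(T_j'-I)\phi'\rangle\le-\|\phi'\|^2/(2n).$$

Let $H_i'=a_i'a_i'^T$. Since $\sum_ia_i(\Pi_0e_i)^T=0$, the mean of the $H_i'$ is $H\oplus(\zeta^2/n)I_{\mathcal N}$. Therefore

$$(T_j'-I)\phi=-\frac{j\zeta^2}n\phi+\sum_{|J|\ge2}(-1)^{|J|}\frac1n\sum_i(H_i')^{\otimes J}\phi .$$

The restriction of $H_i'$ to $\mathcal N$ has norm at most $2\zeta$, and its compression to $\mathcal N$ has norm at most $\zeta^2$. So the last sum has norm $O(k^2\zeta^2)\|\phi\|$, and its inner product with $\phi$ is $O(k^2\zeta^4)\|\phi\|^2$. The quadratic form of $T'_j-I$ at $\phi+\phi'$ is thus at most

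$$-\frac{\zeta^2}{2n}\|\phi\|^2+O(k^2\zeta^2)\|\phi\|\|\phi'\|-\frac1{2n}\|\phi'\|^2 .$$

This is nonpositive when $c$ is small.

**The critical learning rate.** On no-instances, $\eta_k\ge1$. For $\eta\le1$, the operator $T_k'$ is $O(k)$-Lipschitz in $\eta$. So on yes-instances, $\eta_k\le1-\Omega(1/(kn))$. An approximation of $\eta_k$ with small enough inverse-polynomial relative error distinguishes the two cases. ∎
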